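\documentclass[12pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\textbf{A short proof of identifiability for the signed block $\beta$-model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\onehalfspacing

\begin{abstract}
Signed networks record friendly and hostile relations, and often display both community structure and node heterogeneity. Wang, Ye, Zhang and Wang proposed the signed block $\beta$-model for such data, and obtained its identifiability through an analysis of bipartite graphs. In this paper, we give a short, self-contained proof of their theorem that uses no graph theory. Its main step evaluates one alternating sum of three log-odds under two competing sets of parameters. The proof needs weaker conditions, and imposes them on only one of the two sets. When there are at least three communities, their number need not be known, and in that setting the conditions are also necessary. Under the balance constraints of the model, they hold automatically.
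\end{abstract}

\noindent\textbf{Keywords:} Balance theory, $\beta$-model, community detection, identifiability, signed networks

\section{Introduction}

Many networks in the social and biological sciences attach a sign to each edge, separating cooperation from conflict. Balance theory \citep{harary1953,davis1967} relates these signs to a division of the nodes into groups that are friendly inside and hostile to one another. A statistical model for such groups must be identifiable before its parameters can be interpreted or estimated.

Identifiability is well studied for unsigned networks, including the stochastic block model \citep{allman2011,celisse2012} and its degree-corrected version \citep{park2024}. For signed networks, \cite{tang2025} formulate balance at the population level, and \cite{chen2026} build it into a block model. The signed block $\beta$-model (SBBM) of \cite{wang2025} extends the $\beta$-model \citep{chatterjee2011} by giving each node separate parameters for edges within and between communities. Their Theorem 1 states that SBBM is identifiable under certain non-degeneracy conditions. The difficulty is that a change of communities might be offset by a change of node parameters. They describe their proof as a detailed graph-theoretic analysis based on bipartite graphs. That proof is not included in the arXiv text available to us, so our comparison rests on this description. We know of no other proof.

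In this paper, we prove the theorem by a direct calculation on four nodes. The calculation shows that two competing parameter sets have the same communities, without first matching their between-community parameters. All node parameters then follow in closed form. Taking alternating sums along a walk of odd length is a classical device, familiar from the rank of the unsigned incidence matrix of a graph \citep{vannuffelen1976}. Our observation is that a single walk of length three can be chosen to serve both parameter sets at once. No outside result is used in the proofs.

\paragraph{Notations.} Write $[n]=\{1,\dots,n\}$. A symbol without its sign superscript denotes the pair of its two versions, as in $\beta_i=(\beta_i^+,\beta_i^-)\in\mathbb{R}^2$. The communities of a labeling $\sigma$ of $[n]$ are its nonempty level sets $C_1,\dots,C_K$, and $\bm Z\in\{0,1\}^{n\times K}$ is the corresponding membership matrix. We say that $\sigma$ \emph{separates} a pair $(i,j)$ if $\sigma(i)\ne\sigma(j)$.

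\section{Signed block $\beta$-model}

Let $a_{ij}=a_{ji}\in\{1,-1,0\}$ record a positive, negative or absent edge between nodes $i$ and $j$. Its distribution is specified by the log-odds
$$
\theta_{ij}^{+}=\log\frac{\mathbb{P}(a_{ij}=1)}{\mathbb{P}(a_{ij}=0)},\qquad
\theta_{ij}^{-}=\log\frac{\mathbb{P}(a_{ij}=-1)}{\mathbb{P}(a_{ij}=0)},
$$
which form two matrices $\bm\Theta^+$ and $\bm\Theta^-$. A parameter set $(\bm\beta,\bm\gamma,\sigma)$ of SBBM consists of a labeling $\sigma$ and vectors $\beta_i,\gamma_i\in\mathbb{R}^2$ for $i\in[n]$, and it yields
\begin{equation}\label{eq:model}
\theta_{ij}=
\begin{cases}
\beta_i+\beta_j, & \text{if } \sigma(i)=\sigma(j),\\
\gamma_i+\gamma_j, & \text{if } \sigma(i)\ne\sigma(j).
\end{cases}
\end{equation}
As in \cite{wang2025}, this holds for all $i,j\in[n]$, including $i=j$, and we put $\eta_i=\beta_i-\gamma_i$. To make the network balanced, those authors add the constraints
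\begin{equation}\label{eq:balance}
\beta_i^+>\beta_i^-\quad\text{and}\quad\gamma_i^+<\gamma_i^-,\qquad i\in[n].
\end{equation}
We assume \eqref{eq:balance} only where it is mentioned.

\section{Model identifiability}

Identifiability means that $(\bm\Theta^+,\bm\Theta^-)$ determines $(\bm\gamma^+,\bm\eta^+,\bm\gamma^-,\bm\eta^-,\bm Z\bm Z^\top)$. Equivalently, it determines $\bm\beta$, $\bm\gamma$ and the partition into communities.

\subsection{General networks}

\begin{definition}[Informative pair]\label{def:inf}
A pair of nodes $(i,j)$ is informative if $\eta_i+\eta_j\ne(0,0)$.
\end{definition}

Definition \ref{def:inf} singles out the pairs for which the two lines of \eqref{eq:model} give different values. When two parameter sets are compared, the term always refers to the first one.

\begin{theorem}\label{thm:main}
Suppose that $(\bm\beta,\bm\gamma,\sigma)$ and $(\tilde{\bm\beta},\tilde{\bm\gamma},\tilde\sigma)$, with $K$ and $\tilde K$ communities, yield the same $(\bm\Theta^+,\bm\Theta^-)$. Then $\bm\beta=\tilde{\bm\beta}$, $\bm\gamma=\tilde{\bm\gamma}$ and $\bm Z\bm Z^\top=\tilde{\bm Z}\tilde{\bm Z}^\top$ in each of the following cases.
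\begin{enumerate}
\item[(a)] $K=2$, $\tilde K\le2$, $\eta_1=\tilde\eta_1$, and for all nonempty $S_1\subseteq C_1$ and $S_2\subseteq C_2$ there is an informative pair in
\begin{equation}\label{eq:two}
(S_1\times S_2)\cup\big((C_1\setminus S_1)\times(C_2\setminus S_2)\big).
\end{equation}
\item[(b)] $K\ge3$, $\tilde K$ is arbitrary, and
\begin{enumerate}
\item[(i)] for every community $C$ of $\sigma$ and every nonempty $S\subsetneq C$, there is an informative pair in $S\times(C\setminus S)$;
\item[(ii)] for every two distinct communities $C,C'$ of $\sigma$, there is an informative pair in $C\times C'$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Theorem \ref{thm:main} contains Theorem 1 of \cite{wang2025}, whether or not \eqref{eq:balance} is imposed. Their conditions concern the same sets of pairs, and forbid $\eta_i^++\eta_j^+=0$ \emph{or} $\eta_i^-+\eta_j^-=0$ from holding throughout such a set. We only forbid both from holding throughout. Choices of subsets that involve no pair at all are tacitly excluded in their statement, since otherwise its conditions could never be met. Their normalization $\eta_1^+=\eta_1^-=0$ for $K=2$ is a special case of $\eta_1=\tilde\eta_1$.

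The idea of the proof, which is given in the Appendix, is as follows. Let $K\ge3$, and suppose that $\tilde\sigma$ separates two nodes $i,j$ of one community of $\sigma$. Two other communities supply nodes $u,v$ such that both labelings separate $(i,u)$, $(u,v)$ and $(v,j)$. The sum $\theta_{iu}-\theta_{uv}+\theta_{vj}$ then equals $\gamma_i+\gamma_j$ under the first parameter set and $\theta_{ij}$ under the second. Hence $(i,j)$ cannot be informative.

\begin{proposition}\label{prop:nec}
If $K\ge3$ and either (i) or (ii) fails, then a parameter set with a different partition yields the same $(\bm\Theta^+,\bm\Theta^-)$.
\end{proposition}

Proposition \ref{prop:nec} shows that the conditions in case (b) cannot be weakened when the number of communities is unknown.

\subsection{Balanced networks}

\begin{proposition}\label{prop:bal}
Under \eqref{eq:balance}, $\eta_i^+>\eta_i^-$ for every $i$, and every pair is informative. Consequently, SBBM with \eqref{eq:balance} is identifiable when $K\ge3$, and also when $K=2$ if the value of $\eta_1$ is prescribed.
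\end{proposition}

Proposition \ref{prop:bal} removes the non-degeneracy conditions for balanced networks. It also shows that the normalization $\eta_1^+=\eta_1^-=0$ is incompatible with \eqref{eq:balance}. The original statement for $K=2$ therefore has content only if \eqref{eq:balance} is relaxed or another value of $\eta_1$ is prescribed. Theorem \ref{thm:main} covers both options.

When both parameter sets satisfy \eqref{eq:balance}, the proof becomes shorter still. As \cite{wang2025} observe, $i$ and $j$ then share a community exactly when a positive edge is more likely than a negative one, that is, when $\theta_{ij}^+>\theta_{ij}^-$. This observation can replace all of Step 2 in the Appendix.

\section{Examples}

\textbf{Example 1.} Take any partition with $K\ge3$, and let $\beta_i=(0,-1)$ and $\gamma_i=(0,1)$ for all $i$. Since $\bm\eta^+=\bm 0$, the conditions of \cite{wang2025} fail. However, \eqref{eq:balance} holds, so the parameters are identified by Proposition \ref{prop:bal}.

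\medskip
\noindent\textbf{Example 2.} Let $n=3$, $e=(1,1)$ and $\bm\beta=\tilde{\bm\beta}=\bm 0$. Take $\bm\gamma=(0,0,e)$ with communities $\{1\},\{2,3\}$, and $\tilde{\bm\gamma}=(0,-e,e)$ with communities $\{1,2\},\{3\}$. Then $\eta_1=\tilde\eta_1=0$, and both parameter sets give $\theta_{13}=\theta_{31}=e$ with all other entries zero. The condition in case (a) fails only at $S_1=C_1=\{1\}$ and $S_2=\{2\}$. Thus that condition cannot be restricted to proper subsets.

\section*{Appendix: Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: within-community parameters.} The diagonal gives $\beta_i=\theta_{ii}/2=\tilde\beta_i$. If $\sigma$ separates $(i,j)$ and $\tilde\sigma$ does not, then $\gamma_i+\gamma_j=\theta_{ij}=\beta_i+\beta_j$. Therefore
\begin{equation}\label{eq:sep}
\text{every informative pair separated by $\sigma$ is also separated by $\tilde\sigma$.}
\end{equation}

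\emph{Step 2: communities.} In case (a), suppose that the partitions differ. Since $\tilde K\le2$, some community $\tilde C$ of $\tilde\sigma$ meets both $C_1$ and $C_2$. Put $S_k=C_k\cap\tilde C$ for $k=1,2$. Every pair in \eqref{eq:two} is then separated by $\sigma$ and not by $\tilde\sigma$. One of these pairs is informative, which contradicts \eqref{eq:sep}.

In case (b), condition (ii) and \eqref{eq:sep} show that
\begin{equation}\label{eq:cross}
\text{between any two communities of $\sigma$ there is a pair separated by $\tilde\sigma$.}
\end{equation}
Let $C$ be a community of $\sigma$, and suppose that $i,j\in C$ have $\tilde\sigma(i)\ne\tilde\sigma(j)$. By \eqref{eq:cross}, choose $u$ and $v$ from two other communities, one from each, with $\tilde\sigma(u)\ne\tilde\sigma(v)$. We may assume that $\tilde\sigma(u)\ne\tilde\sigma(i)$ and $\tilde\sigma(v)\ne\tilde\sigma(j)$: if either inequality fails, both hold after exchanging $u$ and $v$. Both labelings now separate $(i,u)$, $(u,v)$ and $(v,j)$, so \eqref{eq:model} gives
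$$
\gamma_i+\gamma_j
=\theta_{iu}-\theta_{uv}+\theta_{vj}
=\tilde\gamma_i+\tilde\gamma_j
=\theta_{ij}
=\beta_i+\beta_j .
$$
Thus $\tilde\sigma$ separates no informative pair inside $C$. If $\tilde\sigma$ were not constant on $C$, any one of its level sets $S$ in $C$ would violate (i). So $\tilde\sigma$ is constant on each community of $\sigma$, and by \eqref{eq:cross} these constants are distinct. The partitions coincide.

\emph{Step 3: between-community parameters.} In case (a), $\gamma_1=\beta_1-\eta_1=\tilde\gamma_1$. In case (b), take $u,v$ such that $1,u,v$ lie in three different communities. Then $2\gamma_1=\theta_{1u}-\theta_{uv}+\theta_{v1}=2\tilde\gamma_1$. In both cases, $\gamma_j=\theta_{1j}-\gamma_1=\tilde\gamma_j$ for every $j$ outside the community of node $1$. Fixing one such $j$ gives $\gamma_i=\theta_{ij}-\gamma_j=\tilde\gamma_i$ for every $i$ inside that community.
\end{proof}

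\begin{proof}[Proof of Proposition \ref{prop:nec}]
Keep $\bm\beta$ and $\bm\gamma$. If (i) fails, split $C$ into $S$ and $C\setminus S$. If (ii) fails, merge $C$ and $C'$. No informative pair moves between the two lines of \eqref{eq:model}, so no $\theta_{ij}$ changes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bal}]
By \eqref{eq:balance}, $\eta_i^+-\eta_i^-=(\beta_i^+-\beta_i^-)+(\gamma_i^--\gamma_i^+)>0$. The two coordinates of $\eta_i+\eta_j$ are therefore unequal, so every pair is informative and Theorem \ref{thm:main} applies.
\end{proof}

\end{document}
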